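\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\operatorname{\overline{tr}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\D}{\bm{\Delta}}
\newcommand{\M}{\bm{M}}
\newcommand{\V}{\bm{V}}
\newcommand{\W}{\bm{W}}
\newcommand{\X}{\bm{X}}
\newcommand{\psdle}{\preccurlyeq}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Efron--Stein Inequalities\\ for Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

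\begin{abstract}
This paper gives a short, self-contained proof of the two Efron--Stein
inequalities of Paulin, Mackey, and Tropp for a Hermitian matrix that depends
on finitely many independent random variables. The bound for the even moments
of a square-integrable matrix is recovered with the same constant, and the
bound for the exponential moments of a bounded matrix with a smaller one.
Both follow from a single differential inequality along a polynomial path
from the mean to the random matrix.
\end{abstract}

\section{Introduction}

Many random matrices depend on their underlying randomness in a nonlinear way,
which puts them beyond the concentration theory for independent
sums~\cite{Tro15}. For real-valued functions of independent variables, a
standard remedy is the family of generalized Efron--Stein
inequalities~\cite{BLM03,BBLM05}. They compare the moments of a function with
those of a variance proxy, which records the effect of resampling one input at
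a time.

Paulin, Mackey, and Tropp~\cite{PMT16} extended this comparison to Hermitian
matrices. Their main results~\cite[Thms.~4.2 and~4.3]{PMT16} control the even
trace moments of a square-integrable random matrix and the exponential trace
moments of a bounded one.

Our purpose is to give a simpler proof of both results. We state them, under
the original hypotheses, as Theorems~\ref{thm:poly} and~\ref{thm:exp}. The
proof consists of one lemma and two short computations. It also lowers the
constant in the exponential inequality, which improves the tail bound for
self-bounded random matrices in~\cite{PMT16} (Corollary~\ref{cor:self}).

\subsection{The Method}

The original proof builds a Stein kernel by summing over the trajectories of
two coupled Markov chains. The simplest earlier proof that we know is due to
Huang and Tropp~\cite{HT21}, who replace the kernel by a Markov semigroup
satisfying the Bakry--\'Emery criterion. Both proofs start from an expression
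$\E\tr[\X\varphi(\X)]$ and let the Markov process act on the first factor only.
The increments of two different random matrices then multiply each other, and
it takes a trace inequality for three matrices to separate them. After that,
the polynomial bound uses the H\"older and Jensen inequalities for traces. The
exponential bound uses a variational inequality for matrix entropy.

We smooth every occurrence of $\X$ at once. Resample each input with
probability $1-t$, and average over the resampling. This gives a path $\X_t$
from $\X_0=\bm{0}$ to $\X_1=\X$ that is a polynomial in $t$. When $f$ is an even
power or an exponential, and under suitable integrability,
Lemma~\ref{lem:key} shows that
\begin{equation}\label{eq:intro}
\frac{\mathrm{d}}{\mathrm{d}t}\,\E\tr f(\X_t)\le\E\tr[f''(\X_t)\,\W_t],
\end{equation}
where $\W_t$ has the same distribution as the variance proxy.

The second idea is to rescale $f$ as $t$ varies. With the right scaling, the
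bound on the derivative becomes a \emph{tangent line} of $b\mapsto b^p$ or
$b\mapsto\e^b$, evaluated at a multiple of $\W_t$. A convex function lies above
its tangents, so $\X_t$ disappears from the bound, and it only remains to
integrate over $[0,1]$.

Every nonlinear trace inequality in this argument is a scalar inequality in
two variables, summed over pairs of eigenvalues. We need no three-matrix
inequality, no trace H\"older or Jensen inequality, and no entropy. Since the
path is an explicit polynomial, we also need no Poisson equation, curvature
calculation, ergodic limit, or truncation.

\begin{rem}[Prior Work]
Several ingredients are borrowed. The path is the semigroup
of~\cite[Sec.~6]{HT21} at time $\log(1/t)$. The increment
bound~\eqref{eq:increment} is a form of the local ergodicity property
in~\cite[Prop.~2.8]{HT21}, and we prove it by the Cauchy--Schwarz argument
of~\cite[Sec.~11.3]{PMT16}. The two-matrix inequality~\eqref{eq:trap}, and its
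use together with exchangeability, come from Mackey et
al.~\cite[Lem.~3.4]{MJCFT14}. Differentiating a convex functional along a
semigroup is classical~\cite{BGL14}, and moving an exponent with time goes back
to Gross~\cite{Gro75}. Section~\ref{sec:poly} parallels Zakai's moment bound
for It\^o integrals~\cite{Zak67}, with~\eqref{eq:intro} in the role of It\^o's
formula. Our contribution is to show that~\eqref{eq:intro} and two tangent
lines suffice for both matrix theorems.

Recent work of Gao, Junge, Xu, and Zhang~\cite{GJXZ26} and of
Ercan~\cite{Erc26} obtains related polynomial and exponential bounds,
respectively, for other classes of Markov semigroups. Their subgaussian
estimates take a noncommutative modified log-Sobolev inequality as input. We do
not use them.
\end{rem}

\section{Notation and Matrix Background}\label{sec:prelim}

This section contains all the matrix analysis that the proof requires.

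\subsection{Conventions}

Let $\mathbb{H}^d$ be the space of $d\times d$ Hermitian matrices, with
operator norm $\norm{\cdot}$, semidefinite order $\psdle$, and normalized trace
$\ntr:=d^{-1}\tr$. Scalar functions act on $\mathbb{H}^d$ through the spectral
theorem, and $\norm{\A}_{S_p}:=(\tr|\A|^p)^{1/p}$ is the Schatten norm. If
$\A\psdle\B$ and $\bm{0}\psdle\M$, then $\tr[\M\A]\le\tr[\M\B]$.

A dot denotes the derivative in $t$. If $f$ is a polynomial or an exponential
and $\M_t$ is a smooth path in $\mathbb{H}^d$, then cyclicity of the trace,
applied to each term of the power series, gives
$\frac{\mathrm{d}}{\mathrm{d}t}\tr f(\M_t)=\tr[f'(\M_t)\dot{\M}_t]$.

\subsection{From Scalar Inequalities to Trace Inequalities}

Let $\A,\B\in\mathbb{H}^d$ have eigenvalues $a_i$, $b_k$ and orthonormal
eigenvectors $\bm{u}_i$, $\bm{v}_k$. For real functions $g$ and $h$,
\[
\tr[g(\A)h(\B)]=\sum\nolimits_{i,k}|\bm{u}_i^*\bm{v}_k|^2\,g(a_i)h(b_k).
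\]
Hence a scalar inequality $\sum_\ell g_\ell(a)h_\ell(b)\ge0$, valid on the
spectra, implies $\sum_\ell\tr[g_\ell(\A)h_\ell(\B)]\ge0$. This observation is
known as the generalized Klein inequality~\cite{Pet94}. We use it three times.

The convex functions $b\mapsto b^p$ on $[0,\infty)$, for a natural number $p$,
and $b\mapsto\e^b$ on $\mathbb{R}$ lie above their tangents at $a$. Therefore
\begin{align}
\tr[p\A^{p-1}\B-(p-1)\A^p]&\le\tr\B^p
 &&\text{for positive-semidefinite $\A,\B$;}\label{eq:tan-poly}\\
\tr[\e^{\A}(\I+\B-\A)]&\le\tr\e^{\B}
 &&\text{for all $\A,\B\in\mathbb{H}^d$.}\label{eq:tan-exp}
\end{align}
Next, suppose that $f''$ is convex. Its average over an interval is at most the
average of its endpoint values, so
$(f'(a)-f'(b))(a-b)\le\frac12(f''(a)+f''(b))(a-b)^2$. Therefore
\begin{equation}\label{eq:trap}
\tr\big[(f'(\A)-f'(\B))(\A-\B)\big]
\le\tfrac12\tr\big[(f''(\A)+f''(\B))(\A-\B)^2\big].
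\end{equation}
Indeed, once the products are expanded, cyclicity puts every term in the form
$\tr[g(\A)h(\B)]$. For example, $\tr[f''(\A)\B\A]=\tr[\A f''(\A)\B]$.

\subsection{The Cauchy--Schwarz Inequality}

If a real random variable $\xi$ and a random matrix $\M\in\mathbb{H}^d$ are
square integrable, then
\begin{equation}\label{eq:cs}
(\E[\xi\M])^2\psdle\E[\xi^2]\cdot\E[\M^2].
\end{equation}
Tested on a vector $\bm{v}$, this is the usual inequality
$\norm{\E[\xi\M\bm{v}]}_2^2\le\E[\xi^2]\cdot\E\norm{\M\bm{v}}_2^2$.

\section{The Matrix Efron--Stein Inequalities}

We now describe the model and state the two theorems.

\subsection{Setup}\label{sec:setup}

Let $Z=(Z_1,\dots,Z_n)$ have independent coordinates, and let $\bm{H}$ be a
measurable function with values in $\mathbb{H}^d$ such that
$\E\norm{\bm{H}(Z)}^2<\infty$. Put
\[
\X(z):=\bm{H}(z)-\E\bm{H}(Z)\quad\text{and}\quad\X:=\X(Z).
\]
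Let $\widetilde Z$ be an independent copy of $Z$. For any vector $z$, random or
not, $z^{(j)}$ denotes $z$ with its $j$th coordinate replaced by
$\widetilde Z_j$. The \emph{variance proxy} is the positive-semidefinite random
matrix
\begin{equation}\label{eq:V}
\V:=\V(Z),\quad\text{where}\quad
\V(z):=\frac12\sum_{j=1}^n\E\big[(\X(z)-\X(z^{(j)}))^2\big].
\end{equation}
Each conditional expectation below is an integral over some independent
variables, and relations between random matrices hold almost surely.

\subsection{Polynomial Moments}

The first theorem is~\cite[Thm.~4.2]{PMT16}.

\begin{thm}[Polynomial Efron--Stein Inequality]\label{thm:poly}
In the setting of Section~\ref{sec:setup}, every natural number $p\ge1$
satisfies
\[
\big(\E\norm{\X}_{S_{2p}}^{2p}\big)^{1/(2p)}
\le\sqrt{2(2p-1)}\,\big(\E\norm{\V}_{S_p}^p\big)^{1/(2p)}.
\]
\end{thm}

\noindent We prove it in Section~\ref{sec:poly}.

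\subsection{Exponential Moments}

The second theorem contains~\cite[Thm.~4.3]{PMT16}.

\begin{thm}[Exponential Efron--Stein Inequality]\label{thm:exp}
In the setting of Section~\ref{sec:setup}, suppose that $\norm{\X}$ is bounded.
If $\psi>0$ and $|\theta|\le\sqrt{\psi/2}$, then
\begin{equation}\label{eq:exp-new}
\log\E\ntr\e^{\theta\X}
\le\Big(1-\sqrt{1-2\theta^2/\psi}\Big)\log\E\ntr\e^{\psi\V}.
\end{equation}
In particular, for $|\theta|<\sqrt{\psi/2}$,
\begin{equation}\label{eq:exp-old}
\log\E\ntr\e^{\theta\X}
\le\frac{\theta^2/\psi}{1-2\theta^2/\psi}\,\log\E\ntr\e^{\psi\V}.
\end{equation}
\end{thm}

\noindent We prove it in Section~\ref{sec:exp}. The bound stated
in~\cite{PMT16} is~\eqref{eq:exp-old}. Its coefficient is infinite at
$|\theta|=\sqrt{\psi/2}$, where~\eqref{eq:exp-new} still gives
$\E\ntr\e^{\theta\X}\le\E\ntr\e^{2\theta^2\V}$.

\section{Example: A Tail Bound under Self-Bounding}

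To illustrate the smaller constant, we repeat the argument
of~\cite[Cor.~5.1]{PMT16}, where the denominator below is $4v+6cr$. Later
sections do not depend on this one.

\begin{cor}[Self-Bounded Matrices]\label{cor:self}
In the setting of Section~\ref{sec:setup}, suppose that $\norm{\X}$ is bounded
and that $\V\psdle v\I+c\X$ for constants $v,c>0$. For every $r>0$,
\[
\mathbb{P}\{\lambda_{\max}(\X)\ge r\}\le d\,\exp\Big(\frac{-r^2}{4v+4cr}\Big).
\]
\end{cor}

\begin{proof}
Put $\theta:=r/(2v+2cr)$, $s:=\sqrt{1-2c\theta}$, and
$\ell:=\log\E\ntr\e^{\theta\X}$. The trace exponential is monotone
by~\eqref{eq:tan-exp}, so~\eqref{eq:exp-new} with $\psi=\theta/c$ gives
$\ell\le(1-s)(v\theta/c+\ell)$. Thus
\[
\ell\le\frac{1-s}{s}\cdot\frac{v\theta}{c}
\le\frac{1-s^2}{2s^2}\cdot\frac{v\theta}{c}
=\frac{v\theta^2}{1-2c\theta}=\frac{\theta r}{2}.
\]
By Markov's inequality, the probability is at most
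$d\,\e^{\ell-\theta r}\le d\,\e^{-\theta r/2}$.
\end{proof}

\section{Interpolation by Resampling}\label{sec:path}

We turn to the proofs of the theorems. This section constructs the path and
establishes the one lemma on which both depend.

\subsection{The Path}

Fix $t\in[0,1]$. Let $Z'$ be another copy of $Z$, and let
$S\subseteq\{1,\dots,n\}$ contain each index independently with probability
$t$. Take $Z,\widetilde Z,Z',S$ to be independent. Write $N(z)$ for the vector
that agrees with $z$ on $S$ and with $Z'$ off $S$. Define
\[
\X_t(z):=\E\,\X(N(z)),\qquad\X_t:=\X_t(Z),\qquad
Y:=N(Z),\qquad\W_t:=\V(Y).
\]
Since $Y$ has the same distribution as $Z$, the matrix $\W_t$ has the same
distribution as $\V$.

Let $\E_j$ be the operator that integrates out the $j$th coordinate. These
operators are commuting projections, and averaging over $S$ shows that
\begin{equation}\label{eq:product}
\X_t=\prod_{j=1}^n\big(t\cdot\id+(1-t)\,\E_j\big)\,\X.
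\end{equation}
Thus $\X_t$ is a polynomial in $t$, with $\X_0=\bm{0}$ and $\X_1=\X$. Its
coefficients are finite linear combinations of conditional expectations of
$\X$. They lie in $L_{2p}$, or are bounded, whenever $\X$ does or is; in these
two cases, $\V$ lies in $L_p$ or is bounded. This justifies the expectations
below and their differentiation in $t$.

\subsection{The Derivative along the Path}

\begin{lemma}[Derivative Bound]\label{lem:key}
Suppose that either $f(x)=x^{2p}$ for a natural number $p$ and
$\E\norm{\X}^{2p}<\infty$, or $f(x)=\e^{\alpha x+\beta}$ for real
$\alpha,\beta$ and $\norm{\X}$ is bounded. For $0<t\le1$,
\[
\E\tr[f'(\X_t)\,\dot{\X}_t]\le\E\tr[f''(\X_t)\,\W_t].
\]
\end{lemma}

\begin{proof}
In both cases, $f''$ is nonnegative and convex. Put
$\X_t^{(j)}:=\X_t(Z^{(j)})$ and $\D_j:=\X_t-\X_t^{(j)}$. Since
$(\id-\E_j)(t\cdot\id+(1-t)\E_j)=t\,(\id-\E_j)$, the product rule applied
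to~\eqref{eq:product} gives
\[
t\,\dot{\X}_t=\sum\nolimits_j(\id-\E_j)\X_t=\sum\nolimits_j\E[\D_j\mid Z].
\]
Exchanging $Z_j$ with $\widetilde Z_j$ preserves the joint distribution and
swaps $\X_t$ with $\X_t^{(j)}$. Use this symmetry before and after an
application of~\eqref{eq:trap}:
\begin{align}
t\,\E\tr[f'(\X_t)\,\dot{\X}_t]
&=\frac12\sum\nolimits_j\E\tr\big[(f'(\X_t)-f'(\X_t^{(j)}))\,\D_j\big]\notag\\
&\le\frac14\sum\nolimits_j\E\tr\big[(f''(\X_t)+f''(\X_t^{(j)}))\,\D_j^2\big]
=\frac12\sum\nolimits_j\E\tr\big[f''(\X_t)\,\D_j^2\big].\label{eq:swap}
\end{align}
The vector $N(Z^{(j)})$ equals $Y^{(j)}$ when $j\in S$, and it equals $Y$
otherwise. Hence
\[
\D_j=\E\big[\mathbf{1}\{j\in S\}\,(\X(Y)-\X(Y^{(j)}))\bigm|Z,\widetilde Z\big].
\]
The event $\{j\in S\}$ has probability $t$ and is independent of
$(Z,\widetilde Z)$, so~\eqref{eq:cs} yields
\begin{equation}\label{eq:increment}
\D_j^2\psdle t\,\E\big[(\X(Y)-\X(Y^{(j)}))^2\bigm|Z,\widetilde Z\big].
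\end{equation}
The matrix $f''(\X_t)$ is positive semidefinite and depends only on $Z$. We may
therefore insert~\eqref{eq:increment} into~\eqref{eq:swap} and cancel $t$:
\[
\E\tr[f'(\X_t)\,\dot{\X}_t]
\le\E\tr\Big[f''(\X_t)\cdot\frac12\sum\nolimits_j(\X(Y)-\X(Y^{(j)}))^2\Big].
\]
Finally, integrate out $\widetilde Z$, which is independent of $(Z,Y)$.
By~\eqref{eq:V}, the second factor becomes $\V(Y)=\W_t$.
\end{proof}

\section{Proof of the Polynomial Inequality}\label{sec:poly}

We may assume that $\E\tr\V^p<\infty$. By~\eqref{eq:cs} with $\xi=1$, we have
$(\X-\E_j\X)^2\psdle2\V$. The telescoping sum
$\X=\sum_j\E_1\cdots\E_{j-1}(\X-\E_j\X)$ then gives
\begin{equation}\label{eq:crude}
\norm{\X}\le\sum\nolimits_j\E_1\cdots\E_{j-1}\sqrt{2\norm{\V}}.
\end{equation}
So $\E\norm{\X}^{2p}<\infty$, and Lemma~\ref{lem:key} applies to $f(x)=x^{2p}$.

For $0<t\le1$, define
\[
G(t):=t^{1-p}\,\E\tr\X_t^{2p},\qquad
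\A_t:=\X_t^2/t,\qquad\B_t:=2(2p-1)\,\W_t.
\]
Lemma~\ref{lem:key} and the tangent inequality~\eqref{eq:tan-poly} imply that
\begin{align*}
\dot G(t)
&\le\E\tr\big[2p(2p-1)\,t^{1-p}\X_t^{2p-2}\W_t-(p-1)\,t^{-p}\X_t^{2p}\big]\\
&=\E\tr\big[p\A_t^{p-1}\B_t-(p-1)\A_t^p\big]
\le\E\tr\B_t^p=(2(2p-1))^p\,\E\tr\V^p.
\end{align*}
Since $\X_0=\bm{0}$, the polynomial $\E\tr\X_t^{2p}$ is divisible by $t^{2p}$,
so $G(t)\to0$ as $t\downarrow0$. Integration over $(0,1]$ gives
\[
\E\tr\X^{2p}=G(1)\le(2(2p-1))^p\,\E\tr\V^p.
\]
Taking the $(2p)$th root proves Theorem~\ref{thm:poly}.\qed

\section{Proof of the Exponential Inequality}\label{sec:exp}

Both sides of~\eqref{eq:exp-new} are continuous in $\theta$, so we may assume
that $2\theta^2<\psi$. Put $L:=\log\E\ntr\e^{\psi\V}$, which is finite and
nonnegative. For $0\le t\le1$, define
\[
s_t:=\sqrt{1-2(1-t)\theta^2/\psi},\qquad
\A_t:=\frac{\theta\X_t+s_0L\,\I}{s_t},\qquad
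G(t):=s_t\,\E\ntr\e^{\A_t}.
\]
The scale is chosen so that $s_1=1$ and $\theta^2/s_t=\psi\dot s_t\ge0$. For
fixed $t>0$, apply Lemma~\ref{lem:key} to $f(x)=\e^{(\theta x+s_0L)/s_t}$ and
multiply by $s_t/d$:
\[
\theta\,\E\ntr[\e^{\A_t}\dot{\X}_t]
\le\frac{\theta^2}{s_t}\,\E\ntr[\e^{\A_t}\W_t]
=\dot s_t\,\E\ntr[\e^{\A_t}\,\psi\W_t].
\]
Together with the tangent inequality~\eqref{eq:tan-exp}, this implies that
\begin{align*}
\dot G(t)
&=\dot s_t\,\E\ntr[\e^{\A_t}(\I-\A_t)]+\theta\,\E\ntr[\e^{\A_t}\dot{\X}_t]\\
&\le\dot s_t\,\E\ntr[\e^{\A_t}(\I+\psi\W_t-\A_t)]
\le\dot s_t\,\E\ntr\e^{\psi\W_t}=\dot s_t\,\e^L.
\end{align*}
Since $\A_0=L\,\I$, we have $G(0)=s_0\e^L$. Integration over $(0,1]$ gives
\[
\e^{s_0L}\,\E\ntr\e^{\theta\X}=G(1)\le s_0\e^L+(1-s_0)\e^L=\e^L.
\]
Thus $\log\E\ntr\e^{\theta\X}\le(1-s_0)L$, which is~\eqref{eq:exp-new}. The
bound~\eqref{eq:exp-old} follows because $L\ge0$ and
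\[
1-s_0=\frac{1-s_0^2}{1+s_0}\le\frac{1-s_0^2}{2s_0^2}
=\frac{\theta^2/\psi}{1-2\theta^2/\psi}.
\]
This proves Theorem~\ref{thm:exp}.\qed

\end{document}
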